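# Logic Programs and Connectionist Networks: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hitzler, Hölldobler and Seda proved that a locally finite consequence operator of a first-order logic program, once transported to the Cantor set by a homeomorphism, can be uniformly approximated by 3-layer feedforward networks. They deduced this from Funahashi's theorem. We give a direct proof in two short paragraphs, in which the deepest fact used is that continuous functions on compact sets are uniformly continuous. The proof covers every logic with finitely many truth values, every homeomorphism, and every squashing function with distinct finite limits at $\pm\infty$. For the same operators, the construction also yields recurrent networks which follow any prescribed finite number of iterations, or the whole of any one convergent sequence of iterates.

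**Keywords** Logic Programming, Connectionist Networks, Cantor Set, Uniform Approximation.

## 1 Introduction

Logic programs express knowledge by rules, whereas connectionist networks store it in numerical weights. The two can be compared because each determines a function. A program has a consequence operator, which acts on interpretations and whose fixed points give the program its meaning. A network has an input-output mapping. For propositional programs, Hölldobler and Kalinke [HK94] built networks which compute the immediate consequence operator exactly. When function symbols are present there are infinitely many ground atoms, and Hölldobler, Kalinke and Störr [HKS99] therefore coded interpretations as real numbers and asked for approximation.

The general result in this direction is the main theorem of Hitzler, Hölldobler and Seda [HHS04, Theorem 4.15]. It says that a locally finite consequence operator, coded on the Cantor set by any homeomorphism, is a uniform limit of input-output mappings of 3-layer feedforward networks. Their proof establishes continuity of the operator and leaves the analytic work to Funahashi's theorem [Fun89].

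Here we prove the theorem in full without any approximation theorem. Elementary approximation proofs on an interval must control the hidden units which are in the middle of switching. On the Cantor set, all switching can take place in the gaps, as in the construction of Bader, Hitzler and Witzel [BHW05] for a special class of programs. Our observation is that this fact and uniform continuity already give the general theorem. One need not extend the operator to an interval, analyse the clauses of the program, or calculate slopes. The network is given by one formula, and its correctness follows by taking a limit in a finite sum. The ingredients are familiar, and our contribution is the reduction of the proof to them.

Section 2 fixes the terminology. Section 3 compares the earlier arguments, proves the theorem, and then treats recurrent networks. There we also obtain the fixed-point approximation of [HHS04, Corollary 4.21], avoiding a Lipschitz property which is used in [HHS04] but can fail. Section 4 concludes. We do not revisit the propositional or the measure-theoretic results of [HHS04].

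## 2 Basic Notions

> *This section contains the definitions needed to state the theorem. They follow [HHS04], except that more squashing functions are admitted.*

### 2.1 Logic Programs

A *normal logic program* $P$ consists of finitely many clauses $A\leftarrow L_1\wedge\dots\wedge L_k$, with $A$ an atom and the $L_i$ literals of a first-order language. The language is assumed to have a constant and a function symbol of positive arity, and its set $B_P$ of ground atoms is countably infinite. For $A\in B_P$, let $\mathcal B_A$ consist of the atoms in the bodies of those ground instances of clauses whose head is $A$.

Fix a finite set $\mathcal T$ of truth values, including "true" and "false", and truth tables for the connectives. The set of *interpretations* is $I_P=\mathcal T^{B_P}$. It carries the product $\mathcal Q$ of the discrete topologies, known as the *generalized atomic topology*.

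**2.1 Definition** A mapping $T:I_P\to I_P$ is a *consequence operator* if $T(I)(A)\leftarrow I(\mathtt{body})$ evaluates to "true" for each $I$ and each ground instance $A\leftarrow\mathtt{body}$ of a clause of $P$. It is *locally finite* if, for each $A$ and $I$, some finite set $S\subseteq\mathcal B_A$ has the property that $J|_S=I|_S$ implies $T(J)(A)=T(I)(A)$.

### 2.2 The Cantor Set

The Cantor set $\mathcal C\subseteq[0,1]$ consists of the sums $\sum_{k\ge1}a_k3^{-k}$ with $a_k\in\{0,2\}$. It is compact and contains no interval of positive length. Given a homeomorphism $\iota:(I_P,\mathcal Q)\to\mathcal C$, we represent an operator $T$ by
$$\iota(T)=\iota\circ T\circ\iota^{-1}:\mathcal C\to\mathcal C .$$

We use two textbook facts [Wil70]. A mapping into a product space is continuous if all its coordinates are. A continuous real function on a compact subset of $\mathbb R$ is uniformly continuous.

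### 2.3 Connectionist Networks

**2.2 Definition** A *squashing function* is a function $\phi:\mathbb R\to\mathbb R$ whose limits $\phi_\pm=\lim_{t\to\pm\infty}\phi(t)$ exist, are finite and are distinct.

Every non-constant, bounded, monotone function qualifies, and hence so does every squashing function allowed in [HHS04].

By a *network* we mean a 3-layer feedforward network with one linear input unit, finitely many hidden units with output function $\phi$, and one linear output unit. We identify it with its input-output mapping
$$f(x)=\sum_{i}c_i\,\phi(w_ix-\theta_i),\qquad c_i,w_i,\theta_i\in\mathbb R .$$
Feeding the output back to the input gives a *recurrent* network, which computes the iterates $f^n$.

## 3 First-Order Logic Programs

> *We review the available routes to the approximation theorem, give the short proof, and apply the resulting networks to iteration.*

### 3.1 Previous Work

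The proof in [HHS04] rests on Funahashi's theorem, which is in turn derived from an integral representation due to Irie and Miyake, see [Fun89]. The related theorems of Cybenko [Cyb89] and of Hornik, Stinchcombe and White [HSW89] use, respectively, the Hahn–Banach and Riesz theorems and the Stone–Weierstrass theorem. Monico's proof [Mon24] is elementary, but it needs three hidden layers and so does not give the required architecture.

The simplest route to the full theorem that we know in the literature is to extend $\iota(T)$ continuously to $[0,1]$ and use a constructive theorem in one variable, such as those of Kůrková [Kůr92], Chen, Chen and Liu [CCL92], or Costarelli and Spigler [CS13]. There one writes a staircase as a sum of small jumps and replaces each jump by a steep sigmoid. On an interval, continuous sigmoids cannot converge uniformly to a jump. The jumps near the argument therefore need an estimate of their own, based on their smallness and on the boundedness or monotonicity of $\phi$. The proof below needs neither the extension nor this estimate. Indeed, the values of $\phi$ on any given bounded set are irrelevant to it.

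The closest work is that of Bader, Hitzler and Witzel [BHW05], see also [BHH08]. They treat the two-valued immediate consequence operator of a program without local variables, under a positional coding of interpretations. They pass to a finite ground subprogram, determine the intervals on which its coded operator is constant, put steps between these intervals, and calculate sigmoids to replace the steps. We take from them the idea of switching between the pieces of the Cantor set. Their calculations produce an algorithm, which is not our aim, and dispensing with them allows arbitrary locally finite operators and arbitrary homeomorphisms.

Finally, the use of a difference of two sigmoids to select an interval is an old device, see for example [LF88].

### 3.2 Approximation by Feedforward Networks

The following is [HHS04, Theorem 4.15], for the wider class of squashing functions in Definition 2.2.

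**3.1 Theorem** Let $T$ be a locally finite consequence operator for a program $P$, let $\iota:(I_P,\mathcal Q)\to\mathcal C$ be a homeomorphism, and let $\phi$ be a squashing function. For every $\varepsilon>0$ there is a 3-layer feedforward network $f$ with squashing function $\phi$ such that $|f(x)-\iota(T)(x)|<\varepsilon$ for all $x\in\mathcal C$.

**Proof:** By local finiteness, each coordinate $I\mapsto T(I)(A)$ is locally constant. Hence $T$ is continuous, and $g=\iota(T)$ is uniformly continuous on the compact set $\mathcal C$. Since $\mathcal C$ contains no interval, we can therefore choose points $b_0<\dots<b_N$ *outside* $\mathcal C$, with $b_0<0$ and $b_N>1$, so closely spaced that $g$ varies by at most $\varepsilon/2$ on each set $\mathcal C_j=\mathcal C\cap(b_{j-1},b_j)$. Let $y_j$ be any value of $g$ on $\mathcal C_j$, or $0$ if $\mathcal C_j$ is empty, and consider the network
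$$f_w(x)=\sum_{j=1}^N y_j\,\frac{\phi\big(w(x-b_{j-1})\big)-\phi\big(w(x-b_j)\big)}{\phi_+-\phi_-}.\tag{1}$$

The closed set $\mathcal C$ has positive distance from $\{b_0,\dots,b_N\}$. So, as $w\to+\infty$, the $j$-th fraction converges *uniformly* on $\mathcal C$, to $1$ on $\mathcal C_j$ and to $0$ elsewhere. For large $w$ we thus have $|f_w(x)-y_j|<\varepsilon/2$ for all $j$ and all $x\in\mathcal C_j$, and hence $|f_w(x)-g(x)|<\varepsilon$. ■

**3.2 Remark** In [HHS04], the error may be measured in any metric $d$ inducing the usual topology of $\mathbb R$. This version follows at once: for $\varepsilon\le1$ all the values concerned lie in $[-1,2]$, and the identity mapping from this compact interval to $(\mathbb R,d)$ is uniformly continuous.

**3.3 Remark** For large $m$, one may take $b_j=(j-\frac12)3^{-m}$, where $0\le j\le 3^m+1$. These points lie outside $\mathcal C$, since $b_0<0$ and the others have ternary expansions ending in $111\ldots$. With this choice, the hidden layer depends on $T$ and $\iota$ only through the two numbers $m$ and $w$.

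### 3.3 Approximation by Recurrent Networks

The proof of the main theorem is complete, and we turn to iteration. We keep the hypotheses of Theorem 3.1 and the notation $g=\iota(T)$.

The argument preceding [HHS04, Theorem 4.19] takes a continuous extension of $g$ to $[0,1]$ to be Lipschitz, on the grounds of compactness. This property is really an additional hypothesis.

**3.4 Example** Let $P=\{p(X)\leftarrow p(h(X))\}$, over the language with symbols $p$, $h$ and one constant $a$. Write $A_k=p(h^{k-1}(a))$ for $k\ge1$. The two-valued immediate consequence operator is given by $T(I)(A_k)=I(A_{k+1})$, and is locally finite. Let $\pi$ be the permutation of the positive integers which reverses each block $\{2^i,\dots,2^{i+1}-1\}$, and use the homeomorphism
$$\iota(I)=\sum_{k:\ A_k\text{ true in }I}2\cdot3^{-\pi(k)}.$$
Then $g(0)=0$ and $g(2\cdot3^{-\pi(k+1)})=2\cdot3^{-\pi(k)}$. For $k=2^{i+1}-1$ we have $\pi(k+1)-\pi(k)=3\cdot2^i-1$. So $g(x)/x$ is unbounded on $\mathcal C\setminus\{0\}$, and $g$ has no Lipschitz extension.

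The networks (1) need no such hypothesis, because they correct small errors in their input. The same mechanism underlies the stable encoding of finite automata in sigmoidal networks [OG96].

By a *table* we mean points $b_0<\dots<b_N$ outside $\mathcal C$, with $b_0<0$ and $b_N>1$, together with *entries* $y_1,\dots,y_N\in\mathcal C$. A table determines networks $f_w$ by (1), and a *step mapping* $s:\mathcal C\to\mathcal C$ equal to $y_j$ on $\mathcal C_j$.

**3.5 Lemma** For every table and every $\eta>0$, there is $w$ such that $|f_w^n(x)-s^n(x)|\le\eta$ for all $x\in\mathcal C$ and all $n\ge0$.

**Proof:** We may assume that $\eta$ is smaller than the distance $\rho$ from $\mathcal C$ to $\{b_0,\dots,b_N\}$. If $x\in\mathcal C_j$ and $|u-x|\le\eta$, then $u$ lies in $(b_{j-1},b_j)$, at distance at least $\rho-\eta$ from every $b_i$. The fractions in (1) therefore converge uniformly for such $u$ as well. For large $w$ we obtain
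$$x\in\mathcal C,\quad|u-x|\le\eta\quad\Longrightarrow\quad|f_w(u)-s(x)|\le\eta .$$
Since $s(x)\in\mathcal C$, the assertion follows by induction on $n$. ■

**3.6 Theorem** Let $T$, $\iota$ and $\phi$ be as in Theorem 3.1, and let $\varepsilon>0$.

(a) For every $r\ge1$ there is a network $f$ such that $|f^n(\iota(I))-\iota(T^n(I))|<\varepsilon$ for all $I\in I_P$ and all $n\le r$.

(b) Suppose that $T^n(I)$ converges in $\mathcal Q$ to $M$, for a given $I$. Then there is a network $f$, depending on $I$, such that $|f-\iota(T)|<\varepsilon$ on $\mathcal C$,
$$|f^n(\iota(I))-\iota(T^n(I))|<\varepsilon\quad\text{for all }n\ge0,$$
and $|f^n(\iota(I))-\iota(M)|<\varepsilon$ for all sufficiently large $n$.

**Proof:** (a) The proof of Theorem 3.1 supplies tables whose step mappings $s_k$ converge uniformly to $g$. For $x\in\mathcal C$ we have
$$|s_k^{n+1}(x)-g^{n+1}(x)|\le\sup_{\mathcal C}|s_k-g|+|g(s_k^n(x))-g(g^n(x))|.\tag{2}$$
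By induction and uniform continuity of $g$, it follows that $s_k^n\to g^n$ uniformly for each $n$. Choose $k$ with $|s_k^n-g^n|<\varepsilon/2$ on $\mathcal C$ for all $n\le r$, and apply Lemma 3.5 with $\eta=\varepsilon/2$.

(b) Put $x_n=\iota(T^n(I))$ and $z=\iota(M)$. Then $x_n\to z$, and $g(z)=z$ by continuity. Choose $r$ with $|x_n-z|<\varepsilon/3$ for all $n>r$, and let $E=\{x_0,\dots,x_r,z\}$. Choose the $b_j$ so closely spaced that $g$ varies by at most $\varepsilon/3$ on each $\mathcal C_j$, and that no $\mathcal C_j$ contains two distinct points of $E$. If $\mathcal C_j$ contains $e\in E$, put
$$y_j=\begin{cases}g(e)&\text{if }g(e)\in E,\\ z&\text{otherwise.}\end{cases}$$
Choose the other entries as in Theorem 3.1. The second case can occur only for $e=x_r$, and $|g(x_r)-z|<\varepsilon/3$. Hence $|s-g|<2\varepsilon/3$ on $\mathcal C$.

We have $s^n(x_0)=x_n$ before the first index $n$, if there is one, with $x_n\notin E$. That index exceeds $r$, and from it onwards $s^n(x_0)=z$, because $s(z)=z$. Thus $s^n(x_0)=x_n$ for $n\le r$, and $s^n(x_0)\in\{x_n,z\}$ for $n>r$. Lemma 3.5 with $\eta=\varepsilon/3$ now gives all three assertions. ■

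Part (b) contains [HHS04, Corollary 4.21], which asserts closeness to $\iota(M)$ for one value of $n$.

If $g$ does have a Lipschitz constant $\lambda$ on $\mathcal C$, take a table with $|s-g|\le\varepsilon/2$. Then inequality (2), applied to $s$, and Lemma 3.5 with $\eta=\varepsilon/2$ give a network whose error after $n\ge1$ steps is at most $\varepsilon(1+\lambda+\dots+\lambda^{n-1})$ on $\mathcal C$. So in this case our networks also meet the bound of [HHS04, Theorem 4.19].

## 4 Conclusions and Further Work

Uniform approximation of locally finite consequence operators comes down to two properties of the Cantor set. Compactness reduces the operator, up to a small error, to a finite table. The gaps allow squashing units to read that table as accurately as one wishes, and they also keep the reading errors from accumulating under iteration.

The argument says nothing about economy of size. Formula (1) spends two hidden units on each table entry and ignores any structure in the clauses. It would be useful to know for which programs and codings much smaller networks suffice. It would also be of interest to characterize the operators for which, at each accuracy, a single recurrent network follows the iterates of all interpretations for all time.
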